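# How Many Linear Forms Are Needed for On-Line Logistic Regression with the Hellinger Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient Descent and Exponentiated Gradient commit to one linear form before seeing the instance, and predict from its value. We ask what a deterministic master gains by committing to $k$ forms, under the Hellinger loss and the logistic transfer function. Cesa-Bianchi (1999) stated bounds according to which one form suffices, but the convexity lemma behind them is incorrect.

Let $\rho_k$ be the best achievable ratio between the master's loss and the reference loss, up to an additive constant and in the worst dimension. Suppose that the Euclidean norm bounds on instances and reference weights have product $B\ge4$. Then $\rho_k-1$ has order $B^2/k$ for $k\ge B^2$. For $k\le B^2$ it has order $B/\sqrt k$, up to a factor $\sqrt{\ln(e+B^2/k)}$. Regret $O(B\sqrt G)$ against reference loss $G\ge B^2$, as originally stated, is attainable in all dimensions exactly when $k=\Omega(B\sqrt G)$. The masters achieving these bounds are not computationally efficient. On the probability simplex we find $\rho_k$ exactly, and it does not depend on $k$. The same results hold for the square loss.

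## 1. INTRODUCTION

In on-line regression a master sees instances $x_t\in\mathbb R^N$ one at a time and guesses an outcome for each. Its total loss is compared with that of a reference predictor $\phi(\bar w\cdot x_t)$, where $\phi$ is a transfer function and $\bar w$ is a fixed vector. Cesa-Bianchi [5] distinguishes two kinds of master. The first kind, which includes Gradient Descent (GD) and Exponentiated Gradient (EG) [10], picks a vector $\hat w_t$ in advance and predicts from the single number $\hat w_t\cdot x_t$. The second kind may use all of $x_t$.

We study the range between the two. A master of *rank* $k$ picks $k$ linear forms in advance and predicts with any function of their values. An example is a neural network with $k$ units in its first layer, whatever its later layers and its deterministic training rule. When the loss is convex in the weights, rank one is already enough to compete with the reference predictor. How large must the rank be otherwise?

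The question arises from an example in [5]. That paper applies its analysis to the Hellinger loss with the logistic transfer function, a pair not covered by the matching losses of Helmbold, Kivinen, and Warmuth [9]. As Section 2 explains, this pair is in fact not convex. We show that the bounds stated for it fail for every deterministic master of rank one, and we find the rank that restores them.

Let $\rho_k$ be the best ratio to the reference loss that rank $k$ can guarantee in every dimension. Suppose that $\|x_t\|_2\le R$ and $\|\bar w\|_2\le U$, with $B=RU\ge4$, and put $\beta=B^2/k$. In Sections 3 and 4 we prove
$$
c_1\min\{\beta,\sqrt\beta\}\ \le\ \rho_k-1\ \le\ C_1\min\Big\{\beta,\ \sqrt{\beta\ln(e+\beta)},\ B\Big\}\tag{1}
$$
with absolute constants $c_1,C_1>0$. Thus one form gives a ratio of order $B$, and ratio $1+\varepsilon$ takes $\Theta(B^2/\varepsilon)$ forms for $0<\varepsilon\le1$. In Section 5 we turn to the setting of EG, with reference weights in the probability simplex and inputs in $[0,R]$. Here extra forms are useless in high dimension, and the optimal ratio is achieved by running EG on the convex envelope of the loss. Section 6 covers the square loss and randomization.

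Several earlier results concern the two ends of this range. Nonconvexity is known to create many local minima for a single neuron [1], and general nonconvex losses can force linear regret on deterministic learners [14]. Minimizing a convex surrogate for classification loses a factor proportional to the inverse margin [2], and this factor can be traded against running time [3]. Our ratio for $k=1$ has the same order, but our lower bound holds for every deterministic update rule. For unrestricted masters, Rakhlin, Sridharan, and Tewari [13] obtain regret of order $\sqrt T$, up to logarithms, for Lipschitz transfer functions and the square loss. Closest in spirit is the work of Hanneke, Livni, and Moran [8], who ask how simple the hypotheses of an on-line classifier can be. We know of no earlier result relating the ratio to the number of linear forms.

## 2. THE PREDICTION GAME

Outcomes and predictions lie in $[0,1]$. Let $\phi(z)=(1+e^{-z})^{-1}$ and $\gamma(p)=(\sqrt p,\sqrt{1-p})$. Unmarked norms are Euclidean. The Hellinger loss is $H(y,p)=\|\gamma(y)-\gamma(p)\|^2\in[0,2]$, and we write $\ell_y(z)=H(y,\phi(z))$.

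In trial $t$, a master $A$ of rank $k$ first chooses a $k\times N$ matrix $W_t$ and a function $\psi_t:\mathbb R^k\to[0,1]$. Both depend deterministically on the earlier trials. The environment then chooses $(x_t,y_t)$, and the master is charged $H(y_t,\psi_t(W_tx_t))$. Finally, the whole pair $(x_t,y_t)$ is revealed. We write $L_T(A)$ for the master's total loss and $L_T(\bar w)=\sum_{t\le T}\ell_{y_t}(\bar w\cdot x_t)$.

We consider two settings.

- In the *Euclidean setting*, $\|x_t\|\le R$ and $\|\bar w\|\le U$. By rescaling, only $B=RU$ matters.
- In the *simplex setting*, $x_t\in[0,R]^N$ and $\bar w$ is a probability vector.

The *optimal ratio* is the infimum of the numbers $a\ge0$ for which some master of rank $k$ and some constant $b$ satisfy
$$L_T(A)\le aL_T(\bar w)+b$$
for all $T$, all trial sequences, and all $\bar w$. We denote it by $\rho_k(N,B)$ in the Euclidean setting and by $\rho_k^\Delta(N,R)$ in the simplex setting. Omitting $N$ means taking the supremum over $N$.

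Let $g=(g_1,g_2)=\gamma\circ\phi$. The following is checked by differentiation.

**Fact 1.** *We have $g_2(z)=g_1(-z)$ and $g_1'=q(g_1)$, where $q(u)=u(1-u^2)/2$ is nonnegative and $1$-Lipschitz on $[0,1]$. Moreover $\|g'\|\le1/4$, so that $(\ell_y')^2\le\ell_y/4$. Finally,*
$$\ell_y''=\tfrac12\sqrt y\,g_1(1-\phi)(3\phi-1)+\tfrac12\sqrt{1-y}\,g_2\,\phi\,(2-3\phi).\tag{2}$$

By (2), every $\ell_y$ is convex on $[-\ln2,\ln2]$, but $\ell_0''(z)<0$ for $z>\ln2$. This contradicts the first inequality of Lemma 11 in [5]. In the proof of that lemma, the chain rule for the second derivative has $\phi'$ in place of $(\phi')^2$. The general Theorem 8 of [5] and its application to the entropic loss are unaffected.

The next inequality will take the place of convexity. It says that a tangent can overshoot only by an amount controlled by the loss at the point of tangency.

**Lemma 2.** *For all $y\in[0,1]$ and all real $z,\Delta$,*
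$$\ell_y(z)+\ell_y'(z)\Delta-\ell_y(z+\Delta)\le3\ln\cosh\Big(\Delta\sqrt{\ell_y(z)}\Big).$$

*Proof.* In Appendix A. ∎

## 3. EUCLIDEAN UPPER BOUNDS

Our master maintains a distribution on weight vectors whose average loss is close to the reference loss. It then imitates this distribution using only $k$ linear forms.

### 3.1. A Population of Gradient Predictors

Fix $0<c<1$ and $0<\eta\le1/8$, and let $\lambda=R^2/(c\eta)$. Let $\Pi$ be the projection onto the ball of radius $U$. The population starts as the single vector $0$, with mass $1$.

After trial $t$, consider a member $w$ of mass $\omega$, and put $\ell=\ell_{y_t}(w\cdot x_t)$ and $\ell'=\ell'_{y_t}(w\cdot x_t)$. It is replaced by the two vectors
$$w_\pm=\Pi\Big(w-\frac{\zeta_\pm}{\lambda}x_t\Big),\qquad\zeta_\pm=\eta\ell'\pm\sqrt\ell,$$
each of mass $\frac12\omega e^{-(1-c)\eta\ell}$. Exponential weighting [15] and the splitting of predictors into copies [6] are standard devices. The perturbation $\pm\sqrt\ell$ is there to produce the hyperbolic cosine of Lemma 2.

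Let $\mu_t$ be the normalized population at the start of trial $t$. Let $m_t$ and $v_t$ be the mean and variance of $\ell_{y_t}(w\cdot x_t)$ for $w\sim\mu_t$.

**Lemma 3.** *In the Euclidean setting, for every trial sequence and every reference vector $\bar w$,*
$$\sum_{t=1}^T(m_t-\eta v_t)\le\frac1{1-c}\Big(L_T(\bar w)+\frac{R^2\|\bar w\|^2}{2c\eta^2}\Big).$$

*Proof.* Let $\Phi_t$ be the sum of $\omega\exp(-\lambda\|\bar w-w\|^2/2)$ over the members present at the start of trial $t$. Fix a member and put $\Delta=(\bar w-w)\cdot x_t$. By Fact 1, $\zeta_\pm^2\le2\ell$. Projection does not increase the distance to $\bar w$, so
$$\frac\lambda2\|\bar w-w_\pm\|^2-\frac\lambda2\|\bar w-w\|^2\le\zeta_\pm\Delta+\frac{\zeta_\pm^2R^2}{2\lambda}\le\zeta_\pm\Delta+c\eta\ell.$$
The contribution of this member to the potential is therefore multiplied by at least
$$e^{-\eta(\ell+\ell'\Delta)}\cosh(\Delta\sqrt\ell)\ge e^{-\eta\ell_{y_t}(\bar w\cdot x_t)},$$
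by Lemma 2 and $3\eta\le1$. Hence the final total mass $\Omega$ satisfies
$$\ln\Omega\ge\ln\Phi_{T+1}\ge-\eta L_T(\bar w)-\lambda\|\bar w\|^2/2.$$

On the other hand, put $\eta'=(1-c)\eta$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$\ln\Omega=\sum_t\ln\mathbb E_{\mu_t}e^{-\eta'\ell_{y_t}(w\cdot x_t)}\le-\eta'\sum_t(m_t-\eta v_t).$$
Comparing the two estimates proves the lemma. ∎

### 3.2. Predicting from Linear Forms

Two instances look alike to the master when their difference $h$ lies in $\ker W$. We now give a condition on the random variable $w\cdot h$ under which this confusion costs little.

All random variables in this subsection take finitely many values. For a random vector, $\operatorname{Var}$ denotes the sum of the variances of its coordinates. Call a real random variable $\xi$ *$\alpha$-balanced* if at least one of the following holds:

- (a) $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\alpha$;
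- (b) $\mathbb P(\xi\le0)\ge1/\alpha$ and $\mathbb P(\xi\ge0)\ge1/\alpha$.

**Lemma 4.** *If $Z'-Z$ is $\alpha$-balanced, then*
$$\|\mathbb Eg(Z')-\mathbb Eg(Z)\|^2\le2\alpha\big(\operatorname{Var}g(Z)+\operatorname{Var}g(Z')\big).$$

*Proof.* In Appendix B. ∎

Call a matrix $W$ *$\alpha$-balanced for $\mu$* if, for $w\sim\mu$, the variable $w\cdot h$ is $\alpha$-balanced whenever $Wh=0$ and $\|h\|\le2R$.

**Lemma 5.** *If $W$ is $\alpha$-balanced for $\mu$, there is a function $\psi$ such that, for all $\|x\|\le R$ and all $y\in[0,1]$,*
$$H(y,\psi(Wx))\le(1+24\alpha)\Big(\mathbb E_\mu\ell_y(w\cdot x)-\tfrac18\operatorname{Var}_\mu\ell_y(w\cdot x)\Big).$$

*Proof.* Put $M(x)=\mathbb E_\mu g(w\cdot x)$ and $\sigma^2(x)=\operatorname{Var}_\mu g(w\cdot x)=1-\|M(x)\|^2$.

Given $Wx$, choose $x_*$ minimizing $\sigma$ on the compact set $\{x':\|x'\|\le R,\ Wx'=Wx\}$. Among the instances consistent with the observed values, this is the one on which the population agrees most. Let $v=M(x_*)$, and choose $s\ge0$ so that $v+s(1,1)$ has norm one. This vector equals $\gamma(p)$ for some $p$, and we set $\psi(Wx)=p$.

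Write $\sigma=\sigma(x)$ and $D=\|\gamma(y)-M(x)\|$. Since $\sigma(x_*)\le\sigma$, Lemma 4 gives $\|v-M(x)\|\le2\sqrt\alpha\,\sigma$. Also
$$\sigma^2(x_*)=1-\|v\|^2=s(1,1)\cdot(\gamma(p)+v)\le3s.$$
Using $\sqrt y+\sqrt{1-y}\ge1$ and then the Cauchy–Schwarz inequality, we get
$$
\begin{aligned}
H(y,p)&\le2-2\gamma(y)\cdot v-2s=\|\gamma(y)-v\|^2+\sigma^2(x_*)-2s\\
&\le(D+2\sqrt\alpha\,\sigma)^2+\sigma^2/3\\
&\le(1+24\alpha)(D^2+\sigma^2/6)+\sigma^2/3\\
&\le(1+24\alpha)(D^2+\sigma^2/2).
\end{aligned}
$$
Finally, $\ell_y(w\cdot x)=2-2\gamma(y)\cdot g(w\cdot x)$ has mean $D^2+\sigma^2$ and variance at most $4\sigma^2$. ∎

The idea of passing from a property of the kernel to a minimizing decoder comes from compressed sensing; see Cohen, Dahmen, and DeVore [7].

### 3.3. Choosing the Forms

We use two published results.

- **Rado's centerpoint theorem** [12]. Every probability measure on $\mathbb R^N$ has a point such that each closed halfspace containing it has measure at least $1/(N+1)$.
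- **The estimate of Pajor and Tomczak-Jaegermann** [11]. There is an absolute constant $C_0$ with the following property. For every compact convex $K=-K\subset\mathbb R^N$ and every $1\le k\le N$, some subspace $F$ of codimension less than $k$ satisfies
$$\sup_{v\in K\cap F}\|v\|\le\frac{C_0}{\sqrt k}\,\mathbb E\sup_{v\in K}\theta\cdot v,\tag{3}$$
where $\theta$ is a standard Gaussian vector.

Our use of (3) is modeled on the width bounds for convex hulls of Carl and Pajor [4]. Recall that $\beta=B^2/k$, and let
$$\Lambda=\min\Big\{\beta,\ \sqrt{\beta\ln(e+\beta)},\ B\Big\}.$$

**Lemma 6.** *There is an absolute constant $C$ such that, for every $k\ge1$, every finitely supported distribution $\mu$ on the ball of radius $U$ has an $\alpha$-balanced $k\times N$ matrix with $\alpha=C\min\{\Lambda,N\}$.*

*Proof.* If $k\ge N$, take $W$ injective. Otherwise we give one construction for each term of the minimum. This suffices because balance is preserved when $\alpha$ increases. Let $S=\mathbb E_\mu ww^\top$. In each case $\xi=w\cdot h$, where $Wh=0$ and $\|h\|\le2R$.

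*The term $N$.* Use a centerpoint of $\mu$ as a row. Both halfspaces $\{w:\pm w\cdot h\ge0\}$ contain it, so (b) holds with $\alpha=N+1$.

*The term $B$.* Use $\mathbb E_\mu w$ as a row. Then $\mathbb E\xi=0$ and $|\xi|\le2B$. The positive and negative parts of $\xi$ have equal means, so
$$\mathbb E\xi^2\le2B\,\mathbb E|\xi|\le8B^2\min\{\mathbb P(\xi\le0),\mathbb P(\xi\ge0)\}.$$
With $\alpha=3B$, failure of (b) therefore implies (a).

*The term $\beta$.* Use $\mathbb E_\mu w$ and the top $k-1$ eigenvectors of $S$. The $k$th eigenvalue is at most $\operatorname{tr}(S)/k\le U^2/k$, so (a) holds with $\alpha=4\beta$.

*The remaining term.* We may assume $\beta\ge1$, since otherwise $\beta$ is the smaller term. Let $\alpha\ge e$. With $f$ ranging over real functions on the support of $\mu$, define
$$K=\Big\{\mathbb E_\mu[f(w)w]:\ \|f\|_{L_2(\mu)}\le1,\ \|f\|_{L_1(\mu)}\le2/\sqrt\alpha\Big\}.$$
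For such an $f$ and any $\tau>0$,
$$\mathbb E_\mu[f(w)\,\theta\cdot w]\le\frac{2\tau U}{\sqrt\alpha}+\big\|(|\theta\cdot w|-\tau U)_+\big\|_{L_2(\mu)}.$$
A standard normal variable $n$ satisfies $\mathbb E(|n|-\tau)_+^2\le e^{-\tau^2/2}$. Taking $\tau=\sqrt{2\ln\alpha}$ and applying Jensen's inequality gives
$$\mathbb E\sup_{v\in K}\theta\cdot v\le\frac{(2\tau+1)U}{\sqrt\alpha}\le4U\sqrt{\frac{\ln\alpha}\alpha}.$$

Let $F$ be given by (3). The subspace $\{h:\ h\cdot\mathbb E_\mu w=0,\ Sh\in F\}$ has codimension at most $k$, and we take it as $\ker W$.

Suppose that $\xi$ violates (b). Then $\xi$ is not identically zero. Since $\mathbb E\xi=0$, the Cauchy–Schwarz inequality gives $\|\xi\|_{L_1}\le2\|\xi\|_{L_2}/\sqrt\alpha$. As $Sh=\mathbb E_\mu[\xi w]$, the vector $Sh/\|\xi\|_{L_2}$ lies in $K\cap F$. Consequently
$$\|\xi\|_{L_2}=h\cdot\frac{Sh}{\|\xi\|_{L_2}}\le8C_0\sqrt{\frac{\beta\ln\alpha}\alpha}.$$
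So (a) holds provided that $\alpha^2\ge64C_0^2\beta\ln\alpha$. For $\alpha=C\sqrt{\beta\ln(e+\beta)}$ we have $\ln\alpha\le(1+\ln C)\ln(e+\beta)$, and the condition is met when $C$ is a large enough absolute constant. ∎

**Theorem 7.** *There is an absolute constant $C_1$ with the following property. For all $N,k,R,U$ and $0<c<1$, some master $A$ of rank $k$ satisfies*
$$L_T(A)\le\frac{1+C_1\min\{\Lambda,N\}}{1-c}\Big(L_T(\bar w)+\frac{32(R\|\bar w\|)^2}c\Big)$$
*on every trial sequence with $\|x_t\|\le R$ and for every $\|\bar w\|\le U$.*

*Proof.* Run the population with $\eta=1/8$. In trial $t$, obtain $W_t$ from Lemma 6 and $\psi_t$ from Lemma 5, both applied to $\mu_t$. They depend only on earlier trials. Sum the bound of Lemma 5 over $t$ and apply Lemma 3. ∎

Letting $c\to0$ gives the upper bound in (1). Apart from constants and the factor $1+C_1\min\{\Lambda,N\}$, the bound has the form stated for GD in [5]. In particular, its additive term is bounded independently of $T$ and $N$.

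## 4. EUCLIDEAN LOWER BOUNDS

The environment will use two instances that the master cannot tell apart. On the first, all reference vectors agree, which forces the master's prediction. On the second, that prediction is poor. The following lemma applies to both settings.

**Lemma 8.** *Let $r>0$. Suppose that reference vectors $w_1,\dots,w_m$, an instance $x_0$, and an outcome $y$ have these two properties.*

1. *All the products $w_i\cdot x_0$ equal one number $z_0$, and $\ell_y(z_0)>0$.*
2. *For every $k\times N$ matrix $W$, some instance $x$ satisfies $Wx=Wx_0$ and $\frac1m\sum_i\ell_y(w_i\cdot x)\le\ell_y(z_0)/r$.*

*Then the optimal ratio for rank $k$ is at least $r$. If $r>1$ and $G\ge2$, then every master of rank $k$ has worst-case regret at least $(r-1)G/2$ against reference vectors of total loss at most $G$.*

*Proof.* Put $\ell^*=\ell_y(z_0)/r$ and fix $0<r'<r$. In trial $t$, let $p=\psi_t(W_tx_0)$.

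If $H(y,p)\ge r'\ell^*$, present the instance $x$ given by property 2 for $W_t$, with outcome $y$. Otherwise present $(x_0,\phi(z_0))$. In the second case no $w_i$ suffers any loss, while the master loses at least $\ell^*(\sqrt r-\sqrt{r'})^2$ because $\sqrt H$ is a metric. Thus $L_T(A)$ grows linearly in $T$.

If $n$ trials of the first kind have occurred, then $L_T(A)\ge r'n\ell^*$ and some $w_i$ has $L_T(w_i)\le n\ell^*$. This rules out every ratio below $r'$.

For the regret, take $r'>1$ and stop when $n=\lfloor G/\ell^*\rfloor\ge G/(2\ell^*)$. The regret is then at least $(r'-1)G/2$. If this value of $n$ is never reached, the regret is unbounded. Now let $r'\to r$. ∎

The second instance will always be a vertex of a polytope, by the following standard fact.

**Fact 9.** *If $j$ linear equations have a solution in a box, they have one in the box with at most $j$ coordinates strictly between their bounds.*

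We also use the numerical relations
$$\ell_{1/2}(0)=0,\qquad\sup_z\ell_{1/2}(z)\le11\,\ell_{1/2}(1).\tag{4}$$
Indeed, the supremum is $2-\sqrt2<0.6$, and $\ell_{1/2}(1)>0.057$.

**Theorem 10.** *There is an absolute constant $c_1>0$ such that, for $B\ge4$ and $N\ge\max\{2k+1,B\sqrt k\}$,*
$$\rho_k(N,B)\ge1+c_1\min\{\beta,\sqrt\beta\}.$$
*Moreover, $\rho_1(N,B)\ge\min\{N,B\}/66$ for all $N$ and all $B\ge1$.*

*Proof.* We give two constructions for Lemma 8.

*First construction.* Let $m$ be an integer with $k\le m\le\min\{N,B\sqrt k\}$, and use only the first $m$ coordinates. Take $w_i=Ue_i$, $x_0=\mathbf 1/U$, and $y=1/2$. Then $z_0=1$, and $\|x_0\|\le R$ because $\sqrt m\le m/\sqrt k\le B$.

Given $W$, apply Fact 9 to
$$\Big\{v\in[0,m/k]^m:\ Wv=W\mathbf 1,\ \sum_iv_i=m\Big\},$$
a set which contains $\mathbf 1$. The resulting $v$ has at most $k+1$ interior coordinates, and at most $k$ coordinates equal to $m/k$. So at most $3k$ coordinates are nonzero. Also $\|v\|^2\le m^2/k\le B^2$, so $x=v/U$ is an admissible instance. By (4), Lemma 8 applies with
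$$r=\frac m{33k}.$$
Taking $k=1$ and $m=\min\{N,\lfloor B\rfloor\}$ proves the second claim. If $\sqrt\beta\ge132$, taking $m=\lfloor B\sqrt k\rfloor$ gives $r\ge\sqrt\beta/66\ge1+\sqrt\beta/132$.

*Second construction.* Use $2k+1$ coordinates, numbered from $0$. Take $w_i=U(e_0+e_i)/\sqrt2$ for $1\le i\le2k$, $x_0=2\sqrt2\,e_0/U$, and $y=0$. Then $z_0=2$.

Given $W$, Fact 9 yields $h\in[-1,1]^{2k}$, supported on coordinates $1,\dots,2k$, with $Wh=0$ and at least $k$ coordinates equal to $\pm1$. Let $\tau^2=\min\{1,\beta/8\}$ and $x_\pm=x_0\pm\sqrt2\,\tau h/U$. Then
$$w_i\cdot x_\pm=2\pm\tau h_i,\qquad U^2\|x_\pm\|^2\le8+4k\tau^2\le B^2.$$
By (2), $\ell_0''\le-\kappa$ on $[1,3]$ for an absolute constant $\kappa>0$. Averaged over $i$ and over the sign, the loss $\ell_0(2\pm\tau h_i)$ is thus at most $\ell_0(2)-\kappa\tau^2/4$. One of the two signs does at least as well. Since $\ell_0(2)\le2$, Lemma 8 applies with $r=1+\kappa\tau^2/8$. This proves the first claim in the remaining range $\sqrt\beta<132$. ∎

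This completes the proof of (1). Theorems 7 and 10 also give
$$\rho_1(N,B)=\Theta(\min\{N,B\})\qquad(B\ge1),$$
whereas the Hellinger bound stated for GD in [5] would give a ratio of $1$.

We can now find the rank needed for a regret bound of the kind in Corollary 9 of [5]. Consider the least worst-case value of $L_T(A)-L_T(\bar w)$ that a master of rank $k$ can guarantee, over all sequences and reference vectors with $L_T(\bar w)\le G$. Let $V_k(B,G)$ be its supremum over $N$.

**Corollary 11.** *There are absolute constants $c_2,C_2>0$ such that, for $B\ge4$, $G\ge B^2$, and $k\ge1$,*
$$c_2\Big(B\sqrt G+G\min\{\beta,\sqrt\beta\}\Big)\le V_k(B,G)\le C_2\big(B\sqrt G+G\Lambda\big).$$
*In this range, $V_k(B,G)=O(B\sqrt G)$ if and only if $k=\Omega(B\sqrt G)$.*

*Proof.* For the upper bound, take $c=B/(2\sqrt G)\le1/2$ in Theorem 7. This gives $L_T(A)\le(1+C_1\Lambda)(L_T(\bar w)+129B\sqrt G)$, and $B\sqrt G\le G$.

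The second term of the lower bound follows from Lemma 8 and the two constructions above. For the first term, play $T=\lfloor G/2\rfloor\ge G/4$ trials with $x_t=Re_t$. Let $y_t=0$ if the prediction is at least $1/2$, and $y_t=1$ otherwise. The master loses at least $\ell_1(0)$ in each trial. The vector with coordinates $(2y_t-1)U/\sqrt T$ loses $\ell_1(B/\sqrt T)$ in each trial, and at most $G$ in total. Now $B/\sqrt T\le2$, and $\ell_1'$ is continuous and negative on $[0,2]$. So the regret is $\Omega(B\sqrt T)$.

For the last claim, $k=\Omega(B\sqrt G)$ gives $G\Lambda\le G\beta=O(B\sqrt G)$. Conversely, $G\min\{\beta,\sqrt\beta\}=O(B\sqrt G)$ forces $k=\Omega(\min\{B\sqrt G,G\})=\Omega(B\sqrt G)$. ∎

## 5. THE PROBABILITY SIMPLEX

Let $\check\ell_y$ be the convex envelope of $\ell_y$ on $[0,R]$. It is continuous, and $\check\ell_y(z)$ is the minimum of $\mathbb E\ell_y(Z)$ over variables $Z\in[0,R]$ with mean $z$ and at most two values. Let $\Gamma(R)$ be the least number such that
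$$\ell_y(z)\le\Gamma(R)\,\check\ell_y(z)\qquad\text{for all }y\in[0,1],\ z\in[0,R].$$

**Lemma 12.** *We have $\max\{1,R/11\}\le\Gamma(R)\le1+2R$, and $\Gamma(R)=1$ if and only if $R\le\ln2$. Furthermore, at every $z\in[0,R]$ the function $\check\ell_y$ has a subgradient $s$ with $s^2\le\check\ell_y(z)/4$.*

*Proof.* Clearly $\Gamma(R)\ge1$. Equality means that all the $\ell_y$ are convex on $[0,R]$, which by (2) happens exactly when $R\le\ln2$. For $R\ge1$, take $y=1/2$ and $Z\in\{0,R\}$ with mean $1$. Then (4) gives $\Gamma(R)\ge R/11$.

For the upper bound, let $Z\in[0,R]$ have mean $z$ and at most two values, and put $\xi=Z-z$. Its positive and negative parts have equal means, so
$$\mathbb E\xi^2\le(R-z)\mathbb E\xi_++z\,\mathbb E\xi_-\le R^2\min\{\mathbb P(\xi\le0),\mathbb P(\xi\ge0)\}.$$
Hence $\xi$ is $R$-balanced. Put $D=\|\gamma(y)-\mathbb Eg(Z)\|$ and $\sigma^2=\operatorname{Var}g(Z)$. Lemma 4 gives
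$$\ell_y(z)\le(D+\sqrt{2R}\,\sigma)^2\le(1+2R)(D^2+\sigma^2)=(1+2R)\,\mathbb E\ell_y(Z).$$

Finally, let $s>0$ be a subgradient at an interior point $z$; the case $s<0$ is symmetric. The supporting line lies below $\ell_y$ and touches it at each value of a minimizing $Z$. One such value $u$ satisfies $u\le z<R$. Therefore $s\le\ell_y'(u)$ and $\ell_y(u)\le\check\ell_y(z)$, and Fact 1 gives $s^2\le\check\ell_y(z)/4$. At the endpoints, take limits of interior subgradients. ∎

Let $\mathrm{EG}^*$ be EG run on the envelope. It starts from the uniform vector $p_1$, predicts $\phi(p_t\cdot x_t)$, and sets $p_{t+1,i}\propto p_{t,i}\exp(-cs_tx_{t,i}/R^2)$. Here $s_t$ is the subgradient of $\check\ell_{y_t}$ at $p_t\cdot x_t$ given by Lemma 12.

**Theorem 13.** *In the simplex setting, for $0<c<32$, every trial sequence, and every reference vector $\bar w$,*
$$L_T(\mathrm{EG}^*)\le\frac{\Gamma(R)}{1-c/32}\Big(L_T(\bar w)+\frac{R^2\ln N}c\Big).$$
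*Moreover, $\rho_k^\Delta(R)=\Gamma(R)$ for every $k\ge1$.*

*Proof.* Let $d_t$ be the Kullback–Leibler divergence $D(\bar w\,\|\,p_t)$. Lemma 2 of [5] states that, for $x_t\in[0,R]^N$, the update $p_{t+1,i}\propto p_{t,i}e^{-\zeta x_{t,i}}$ satisfies
$$\zeta(p_t-\bar w)\cdot x_t\le d_t-d_{t+1}+\zeta^2R^2/8.$$
With $\zeta=cs_t/R^2$, convexity and Lemma 12 give
$$\check\ell_{y_t}(p_t\cdot x_t)-\check\ell_{y_t}(\bar w\cdot x_t)\le\frac{R^2}c(d_t-d_{t+1})+\frac c{32}\check\ell_{y_t}(p_t\cdot x_t).$$
Sum over $t$, and use $d_1\le\ln N$ and $\check\ell_y\le\ell_y\le\Gamma(R)\check\ell_y$. This proves the loss bound. Letting $c\to0$ gives $\rho_k^\Delta(R)\le\Gamma(R)$.

For the converse, fix $y$ and $z$ with $\ell_y(z)>0$. Let $z_1\le z\le z_2$ be the values of a variable attaining $\check\ell_y(z)$. Take $w_i=e_i$ for $i\le N$ and $x_0=z\mathbf 1$. Given $W$, apply Fact 9 to
$$\Big\{x\in[z_1,z_2]^N:\ Wx=Wx_0,\ \sum_ix_i=Nz\Big\}.$$
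All but at most $k+1$ coordinates of the resulting $x$ equal $z_1$ or $z_2$.

Let $f$ be an affine function agreeing with $\ell_y$ at $z_1$ and $z_2$. Then $f(z)=\check\ell_y(z)$, and $\ell_y\le f+2$ on $[z_1,z_2]$. Hence
$$\frac1N\sum_i\ell_y(x_i)\le\check\ell_y(z)+\frac{2(k+1)}N.$$
By Lemma 8,
$$\rho_k^\Delta(N,R)\ge\frac{\ell_y(z)}{\check\ell_y(z)+2(k+1)/N}.$$
Let $N\to\infty$ and take the supremum over $y$ and $z$. ∎

For $R\le\ln2$, the algorithm $\mathrm{EG}^*$ is ordinary EG, and Theorem 13 confirms the Hellinger bound stated in [5]. For every larger $R$, that bound fails when $c$ is small and $N$ is large.

## 6. EXTENSIONS

The proofs use little that is special to the Hellinger loss. In particular, they cover the logistic neuron under the square loss.

**Theorem 14.** *Theorems 7, 10, and 13, Corollary 11, and Lemma 12 remain true, with suitable absolute constants $c_1,c_2,C_1,C_2$, when $H(y,p)$ is replaced by $(y-p)^2$.*

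*Proof.* Take $\gamma(p)=p$ and $g=\phi$. Then $g'=q(g)$ with $q(u)=u(1-u)$, which is nonnegative and $1$-Lipschitz on $[0,1]$, and $|g'|\le1/4$. The proofs of Lemmas 2, 3, and 4 apply with one coordinate in place of two. Lemma 6 does not involve the loss.

In Lemma 5, let $\sigma^2(x)=\operatorname{Var}_\mu\phi(w\cdot x)$ and predict $M(x_*)$ itself. The loss is at most $(D+2\sqrt\alpha\,\sigma)^2$. The variance of $\ell_y(w\cdot x)$ is still at most $4\sigma^2$, since $u\mapsto(y-u)^2$ is $2$-Lipschitz on $[0,1]$.

For the remaining arguments, the square root of the loss is again a metric. Relation (4) holds because $\sup\ell_{1/2}=1/4$ and $\ell_{1/2}(1)>0.05$. On $[0,\infty)$ we have
$$\ell_y''\ge\ell_0''=2\phi^2(1-\phi)(2-3\phi),$$
which supplies the sign information previously taken from (2). ∎

Our lower bounds also hold if the master chooses each of its $k$ forms after seeing the values of the previous ones. In Lemma 8 it suffices to let $W_t$ consist of the forms that the master would use on $x_0$.

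Determinism, however, is essential. Suppose that the trial sequence is fixed in advance, and that the master draws $\hat w_t$ from $\mu_t$ and predicts $\phi(\hat w_t\cdot x_t)$. Its expected loss is $\sum_tm_t$. Since $v_t\le2m_t$, Lemma 3 gives the ratio $1/((1-c)(1-2\eta))$, which can be made arbitrarily close to $1$. One random form hidden from the environment thus achieves in expectation a ratio of $1+\varepsilon$, for which a deterministic master needs $\Theta(B^2/\varepsilon)$ forms.

Two matters remain open. First, the two sides of (1) agree up to constants when $k=O(1)$ or $k=\Omega(B^2)$. In between they differ by a factor $O(\sqrt{\ln(e+\beta)})$, and we do not know whether this logarithm is needed. Second, the population doubles in every trial, so Theorem 7 bounds the number of linear forms and gives no useful bound on running time.

## APPENDIX A: PROOF OF LEMMA 2

Put
$$r=g(z)-\gamma(y),\qquad d=g(z+\Delta)-g(z),\qquad u=g'(z)\Delta-d,\qquad v=|\Delta|\,\|r\|.$$
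Since $\ell_y(z)=\|r\|^2$, expanding $\ell_y(z+\Delta)=\|r+d\|^2$ shows that the left-hand side of the lemma equals $2r\cdot u-\|d\|^2$. We bound this in two ways.

First, $\|g'\|\le1/4$ gives $\|u\|\le|\Delta|/2$. So the expression is at most $v$.

Second, each $g_j$ is monotone and $q$ is $1$-Lipschitz. For $s$ between $0$ and $\Delta$, therefore,
$$|g_j'(z)-g_j'(z+s)|\le|g_j(z)-g_j(z+s)|\le|d_j|.$$
Integrating over $s$ gives $\|u\|\le|\Delta|\,\|d\|$. So the expression is at most $2v\|d\|-\|d\|^2\le v^2$.

It remains to check that $\min\{v,v^2\}\le3\ln\cosh v$. For $v\le1$ we have $\ln\cosh v\ge\ln(1+v^2/2)\ge v^2/3$. For $v\ge1$, convexity gives $\ln\cosh v\ge v\ln\cosh1\ge v/3$. ∎

## APPENDIX B: PROOF OF LEMMA 4

We prove the inequality one coordinate at a time. Since $g_2(z)=g_1(-z)$ and balance is invariant under a change of sign, it suffices to treat $g_1$.

Let $X=g_1(Z)$, $Y=g_1(Z')$, $\xi=Z'-Z$, and $\delta=\mathbb EY-\mathbb EX$. Exchanging $Z$ and $Z'$ if necessary, assume $\delta\ge0$. We must show that $\delta^2\le2\alpha(\operatorname{Var}X+\operatorname{Var}Y)$.

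Suppose that (b) holds. On the event $\xi\le0$ we have $Y-X\le0$, so $Y-X$ is at least $\delta$ below its mean. Hence
$$\delta^2/\alpha\le\operatorname{Var}(Y-X)\le2(\operatorname{Var}X+\operatorname{Var}Y).$$

Suppose now that (a) holds. Let $u^*$ maximize $q$ on $J=[\mathbb EX,\mathbb EY]$, and put $Q=\max\{|X-\mathbb EX|,|Y-\mathbb EY|\}$. We claim that
$$Y-X-q(u^*)\xi=\int_Z^{Z'}\big(q(g_1(s))-q(u^*)\big)\,ds\le Q|\xi|.\tag{5}$$

If $Z\le s\le Z'$, then $g_1(s)\in[X,Y]$ lies within distance $Q$ of $J$. By the choice of $u^*$ and the Lipschitz property of $q$, the integrand is at most $Q$.

If $Z'\le s\le Z$, then $Y\le g_1(s)\le X$. Consequently
$$g_1(s)-u^*\le X-\mathbb EX\le Q,\qquad u^*-g_1(s)\le\mathbb EY-Y\le Q,$$
and the integrand has absolute value at most $Q$. This proves (5).

Taking expectations in (5), and using $\mathbb E\xi=0$ and the Cauchy–Schwarz inequality, we obtain
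$$\delta^2\le\mathbb EQ^2\cdot\mathbb E\xi^2\le\alpha(\operatorname{Var}X+\operatorname{Var}Y).\qquad∎$$
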